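# Asymptotic properties of robust complex covariance matrix estimates from correlated samples, in fixed and growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahot, Pascal, Forster and Ovarlez proved that complex M-estimators of scatter are asymptotically Gaussian for independent, identically distributed elliptical samples of fixed dimension. We extend their theorem to samples that are correlated, have different radial laws, and may grow in dimension. The samples are built on Gaussian vectors with temporal correlation matrix $R$. With $N$ samples in dimension $m$, the shape error is $O(\sqrt{m\|R\|/N})$ in operator norm for every $R$. For every stationary correlation, with no mixing or summability assumption, we characterize consistency. We then determine the asymptotic distribution, which is that of a weighted sample covariance matrix plus an independent Gaussian term. A normalized linear statistic with matrix $A$ is asymptotically normal if and only if $\|A\|\|R\|=o(\|R\|_F)$. This shows exactly when scale-invariant statistics, such as the ANMF, keep their Wishart asymptotics.

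## I. Introduction

Adaptive detectors and direction finders need an estimate of a scatter matrix. In impulsive noise, the M-estimators of Maronna [2] and Tyler [3] are standard choices. Mahot, Pascal, Forster and Ovarlez [1] derived the Gaussian limit of complex M-estimators, following Tyler's work on real data [4]; see also [5]. They deduced that a scale-invariant statistic behaves as if it were computed from a Wishart matrix with $N/\sigma_1$ degrees of freedom. Their samples are i.i.d. and their dimension is fixed. In practice, successive snapshots are often correlated and arrays can be large.

For independent samples, much more is now known. Drašković and Pascal [6] compared M-estimators with the sample covariance matrix (SCM) of an underlying Gaussian sample. Dümbgen [7] linearized Tyler's estimator for $m/N\to0$. Lau and Ramachandran [9], improving on Franks and Moitra [8], obtained its optimal finite-sample error $\sqrt{m/N}$. The regime $m\asymp N$ is studied in [10]–[13]. For dependent samples, Frahm, Nordhausen and Oja [14] developed a root-$N$ Gaussian theory in fixed dimension, and error bounds for the SCM appear in [15].

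This paper allows correlation and growing dimension together, and gives necessary and sufficient conditions. Theorem IV.1 extends the bound of [9], in its complex form, to Maronna's weights and arbitrary $R$, and identifies the threshold for consistency. Theorem IV.2 gives the asymptotic distribution up to that threshold. It contains the theorem of [1], and it also covers slower rates and non-Gaussian limits. To our knowledge, neither result was known for correlated samples.

We use several existing ideas. Concentration comes from an inequality of Chen, Dafnis and Paouris [16]. Our operator-norm contraction is related to the expansion in [7] and the $\infty$-expansion of [9], and uniqueness uses geodesic convexity [23]. Separating the Wiener chaoses is classical for stationary Gaussian sequences [17]–[19]. Lemma IV.3 adapts the methods of [20], [21].

Section II gives the background and Section III recalls the independent case. Section IV contains the main results, Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

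The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $[B]_0=B-m^{-1}(\operatorname{tr}B)I$ and $\operatorname{av}(a_i)=N^{-1}\sum_{i=1}^Na_i$. The space of traceless Hermitian matrices is $\mathbb H_0$. The notation $U_N\approx V_N$ means that the Lévy–Prokhorov distance between the two laws tends to zero. Constants $c,C>0$ never depend on $N$, $m$ or $R$.

## II. Background

### A. Correlated elliptical samples

Let $m\ge2$, and let $R=(r_{ij})$ be a positive semidefinite Hermitian $N\times N$ matrix with unit diagonal. Let $g_1,\dots,g_N\in\mathbb C^m$ be centered and jointly circular Gaussian, with $\mathbb E g_ig_j^H=r_{ij}I$. Following [6], we call them the Gaussian cores. For each $i$, the variable $s_i=|g_i|^2$ has law $\Gamma(m)$ and is independent of the uniform direction $x_i=g_i/|g_i|$. We observe

$$z_i=\sqrt{Q_i}\,\Lambda^{1/2}x_i,\qquad Q_i=q_i(s_i),$$

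where $\Lambda$ is positive definite and the $q_i:(0,\infty)\to(0,\infty)$ are arbitrary nondecreasing functions.

Taking $R=I$ and a common quantile transform $q_i$ gives every i.i.d. sample considered in [1]. Taking $q_i(s)=\tau_is$ gives compound-Gaussian clutter with correlated speckle. Random textures $\tau_i$ that are independent of the cores are covered by conditioning, whatever their mutual dependence. All statements are then conditional on the textures.

The order of the fluctuations will be

$$\rho=\|R\|_F/N,\qquad\text{which satisfies}\qquad N^{-1}\le\rho^2\le\|R\|/N .$$

### B. M-estimators of the scatter matrix

The estimator is the positive definite solution of

$$\widehat M=\operatorname{av}\big(u(z_i^H\widehat M^{-1}z_i)\,z_iz_i^H\big).\tag{1}$$

Put $\psi(s)=su(s)$ and $K=\sup\psi$, and fix a constant $\kappa>1$. We allow two kinds of weights.

- *Maronna's weights.* The function $u$ is nonnegative, continuous and nonincreasing on $[0,\infty)$. The function $\psi$ is nondecreasing, and strictly increasing where $\psi<K$. Finally, $m<K\le\kappa m$.
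- *Tyler's weight.* Here $\psi\equiv m$, and we impose $\operatorname{tr}(\Lambda\widehat M^{-1})=m$.

Let $\sigma$ solve $\operatorname{av}(\mathbb E\psi(\sigma Q_i))=m$, and put $M=\Lambda/\sigma$. Define

$$w_i(t)=\psi(e^t\sigma Q_i)/m,\quad w_i=w_i(0),\quad \mu_i=\mathbb Ew_i,\quad\mu(t)=\operatorname{av}(\mathbb Ew_i(t)).$$

The monotonicity of $u$ and $\psi$ gives

$$0<w_i(t)\le\kappa,\qquad w_i(t)\le w_i(t+h)\le e^hw_i(t)\quad(h\ge0).\tag{2}$$

In particular, $w_i(\cdot)$ is $\kappa$-Lipschitz. We set its derivative to zero where it does not exist, and put $\dot w_i=w_i'(0)$ and $a_2=\operatorname{av}(\mathbb E\dot w_i)\in[0,1]$.

Let $\tilde t$ solve $\operatorname{av}(w_i(t))=1$. This is the equation for the scale when the shape is known. For Maronna's weights the root is unique, since the left side increases continuously from $0$ to $K/m$, strictly while it is below $K/m$. For Tyler's weight we set $\sigma=1$ and $\tilde t=0$.

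The whitened estimator and its shape are

$$\widehat W=M^{-1/2}\widehat MM^{-1/2},\qquad\widehat V=m\widehat W/\operatorname{tr}\widehat W .$$

If (1) has no unique solution, all estimates are set to zero.

### C. Functions of correlated Gaussian vectors

By [16, Theorem 1(i)], nonnegative measurable functions satisfy $\mathbb E\prod_if_i(g_i)\le\prod_i(\mathbb Ef_i(g_i)^p)^{1/p}$ with $p=\|R\|$. Applied to exponentials, this gives Bernstein's inequality with effective sample size $n=N/\|R\|$. That is, if the $f_i(g_i)$ have subexponential norms at most $B$, then

$$\mathbb P\big(|\operatorname{av}(f_i-\mathbb Ef_i)|>Bh\big)\le2e^{-cn\min(h,h^2)}.\tag{3}$$

Call $f$ *phase-invariant* if $f(e^{\mathrm i\theta}g)=f(g)$ for all real $\theta$. If $f$ is also square integrable, then $f=\mathbb Ef+\sum_{k\ge1}f^{[k]}$, where $f^{[k]}$ lies in the Wiener chaos of order $2k$. After rotating the phase of $g_j$, Mehler's formula [22] gives

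$$\mathbb E\big[f^{[k]}(g_i)h^{[l]}(g_j)\big]=\delta_{kl}|r_{ij}|^{2k}\,\mathbb E\big[f^{[k]}(g_1)h^{[k]}(g_1)\big].\tag{4}$$

Hence phase-invariant functions satisfy

$$\operatorname{Var}\operatorname{av}(f_i(g_i))\le\rho^2\max_i\operatorname{Var}f_i(g_i).\tag{5}$$

The same bound holds for matrix-valued functions, with the Frobenius norm.

## III. Known properties for independent samples

Suppose that $R=I$, that the samples have a fixed common elliptical density, and that $m$ and the Maronna weight are fixed, with $a_2>0$. Theorem IV.1 of [1] states that

$$\sqrt N\operatorname{vec}(\widehat M-M)\xrightarrow{d}\mathcal{GCN}(0,\Sigma,\Sigma\mathcal K),\qquad\Sigma=\sigma_1M^T\otimes M+\sigma_2\operatorname{vec}(M)\operatorname{vec}(M)^H.\tag{6}$$

Here $\mathcal{GCN}$ is the complex Gaussian law with given mean, covariance and pseudo-covariance, and $\mathcal K$ is the commutation matrix. In our notation the coefficients are

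$$\sigma_1=\frac{m(m+1)\mathbb Ew_1^2}{(m+a_2)^2},\qquad\sigma_2=\frac{\operatorname{Var}w_1}{a_2^2}-\frac{\sigma_1}m.\tag{7}$$

Let $H$ be smooth and homogeneous of degree zero, and let $W_N$ be the SCM of $N$ independent Gaussian vectors with covariance $\Lambda$. By Theorem IV.2 of [1], $\sqrt{N/\sigma_1}\,(H(\widehat M)-H(\Lambda))$ and $\sqrt N(H(W_N)-H(\Lambda))$ have the same limit.

## IV. Main results for correlated samples

### A. Consistency and asymptotic distribution

All parameters except $\kappa$ may depend on $N$. Put $R_\mu=(\sqrt{\mu_i\mu_j}\,r_{ij})$ and $\operatorname{row}(R)=\max_i\sum_j|r_{ij}|^2$. We use three conditions.

- **(C1)** $m\|R\|/N\to0$, and $\tilde t\to0$ in probability.
- **(C2)** $\operatorname{row}(R)=o(\|R\|_F)$.
- **(C3)** $\|R_\mu\|\ge c\|R\|$ and $\|R_\mu\|_F\ge c\|R\|_F$.

For stationary cores, (C3) always holds and (C1) implies (C2); see Corollary IV.1. Condition (C3) also holds for Tyler's weight and for identically distributed samples, because then $\mu_i=1$.

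The condition on $\tilde t$ is void for Tyler's weight. For Maronna's weights, it follows from the first part of (C1) if $\liminf\sqrt m\,|\mu(t)-1|>0$ for every $t\ne0$. Indeed, (5) then gives $\operatorname{Var}\operatorname{av}(w_i(t))=o(1/m)$.

**Theorem IV.1.**

*(i) There are $c,C>0$, depending only on $\kappa$, with the following property. Let $y\ge0$ and suppose that $\epsilon=\sqrt{(m+y)\|R\|/N}\le c$. With probability at least $1-Ce^{-y}$, equation (1) has a unique solution, and*

$$\|\widehat V-I\|+\|e^{\tilde t}\widehat W-I\|\le C\epsilon .$$

*(ii) Condition (C1) implies that $\|\widehat W-I\|\to0$ in probability. Under (C3), the converse holds.*

For the distribution we consider two regimes.

- **(L)** $m\to\infty$. No further regularity is required.
- **(F)** $m$, $u$ and $\Lambda$ are fixed. For Maronna's weights, $\liminf a_2>0$, and the average of the laws of the $Q_i$ converges in total variation to a law with a density on $(0,\infty)$.

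Regime (F) includes the setting of Section III. By Scheffé's lemma, it also includes compound-Gaussian data whose empirical texture law converges weakly on $(0,\infty)$. This convergence holds almost surely for stationary textures. In regime (F), $\mu(t)$ has a limit different from $1$ for each $t\ne0$, so (C1) reduces to $\|R\|=o(N)$.

Let $\ell^{(a)}_k$ be the orthonormal polynomials of the law $\Gamma(a)$, with positive leading coefficients. For $k\ge1$, define

$$c_{ik}=\frac{\mathbb E[w_is_i\ell^{(m+2)}_{k-1}(s_i)]}{m+a_2},\qquad d_{ik}=\frac{\mathbb E[w_i\ell_k^{(m)}(s_i)]}{a_2},$$

and

$$\sigma_1(R)=\frac1N\sum_{i,j,k}c_{ik}c_{jk}|r_{ij}|^{2k},\qquad\sigma_2(R)=\frac1N\sum_{i,j,k}d_{ik}d_{jk}|r_{ij}|^{2k}-\frac{\sigma_1(R)}m.\tag{8}$$

The $d_{ik}$ are used only in regime (F). For Tyler's weight, $d_{ik}$ and $(w_i-\mu_i)/a_2$ are read as zero.

**Theorem IV.2.** *Assume (C1) and (C2), in regime (L) or (F). Let $A=A_N\in\mathbb H_0$ be deterministic with $\|A\|_F\le1$. Let $\beta$ be a real constant, with $\beta=0$ in regime (L). Put*

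$$T=\operatorname{tr}(A\widehat V)+\beta\big(m^{-1}\operatorname{tr}\widehat W-1\big),\qquad X=\operatorname{av}\Big(c_{i1}\,g_i^HAg_i+\beta d_{i1}\frac{s_i-m}{\sqrt m}\Big),$$

$$\vartheta^2=\frac1{N^2}\sum_{i,j}\sum_{k\ge2}|r_{ij}|^{2k}\big(\|A\|_F^2c_{ik}c_{jk}+\beta^2d_{ik}d_{jk}\big).$$

*(i) If $Z$ is standard normal and independent of the cores, then*

$$\rho^{-1}(X,\,T)\approx\rho^{-1}(X,\,X+\vartheta Z),$$

*and both sequences are tight.*

*(ii) Assume also (C3) and $\|A\|_F=1$. Then $\sigma_1(R)\asymp\|R\|_F^2/N$, and*

$$\sqrt{N/\sigma_1(R)}\,\operatorname{tr}(A\widehat V)\xrightarrow{d}\mathcal N(0,1)\quad\Longleftrightarrow\quad\frac{\|A\|\,\|R\|}{\|R\|_F}\to0 .$$

*(iii) In regime (F), if $\|R\|=o(\|R\|_F)$, then*

$$\rho^{-1}\operatorname{vec}(\widehat M-M)\approx\mathcal{GCN}\Big(0,\frac{\Sigma}{N\rho^2},\frac{\Sigma\mathcal K}{N\rho^2}\Big),$$

*where $\Sigma$ has the form (6) with the coefficients (8).*

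For $R=I$ and identical laws, Parseval's identity turns (8) into (7). Part (iii) is then the theorem of [1] for $m\ge2$.

For stationary cores, the conditions can be read from the Doppler spectrum. Write $r_{jl}=\int e^{\mathrm i(j-l)\theta}d\nu(\theta)$, where the probability measure $\nu$ may depend on $N$. Divide the circle into $4N$ equal arcs, and let $p_1,\dots,p_{4N}$ be their $\nu$-masses.

**Corollary IV.1.** *For stationary cores, $\|\widehat W-I\|\to0$ in probability if and only if $m\max_kp_k\to0$ and $\tilde t\to0$ in probability. In that case (C1)–(C3) all hold, so Theorem IV.2 applies in regimes (L) and (F). Moreover, $\rho^2\asymp\sum_kp_k^2$, and the normality criterion becomes*

$$\|A\|^2\max_kp_k^2=o\Big(\sum_kp_k^2\Big).$$

### B. Proofs of the theorems

#### 1) Notations

By affine equivariance we may take $M=I$. Put $P_i=x_ix_i^H-I/m$ and

$$S(t)=m\operatorname{av}(w_i(t)x_ix_i^H),\qquad F(t)=[S(t)]_0=m\operatorname{av}(w_i(t)P_i).$$

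For $E\in\mathbb H_0$ and real numbers $b_i$, put

$$e_i=x_i^HEx_i,\qquad\mathcal H_b(E)=m\operatorname{av}(b_ie_iP_i).$$

For deterministic $E$, the fourth moments of the sphere give

$$\mathbb E[m\,e_iP_i]=E/(m+1).\tag{9}$$

Write $\widehat W^{-1}=e^t(I-E)$ with $E\in\mathbb H_0$. For Tyler's weight, $t=0$. Equation (1) becomes

$$(I-E)^{-1}=m\operatorname{av}(\hat w_ix_ix_i^H),\qquad\hat w_i=\frac{w_i(t+\log(1-e_i))}{1-e_i}.\tag{10}$$

It is equivalent to the two equations

$$\operatorname{av}\big(w_i(t+\log(1-e_i))\big)=1,\tag{11}$$

$$E=m\operatorname{av}(\hat w_iP_i)-[E^2(I-E)^{-1}]_0.\tag{12}$$

Indeed, (12) says that the two sides of (10) differ by a multiple of $I$. Multiplying by $I-E$ and taking the trace shows that this multiple vanishes exactly when (11) holds.

If $\|E\|\le\delta\le1/2$, then (2) gives $\hat w_i=w_i(t)+b_ie_i$ with $0\le b_i\le w_i(t)/(1-\delta)$. The right side of (12) is then

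$$F(t)+\mathcal H_b(E)-[E^2(I-E)^{-1}]_0.\tag{13}$$

Its last term has operator norm at most $2\delta^2$ and Frobenius norm at most $2\delta\|E\|_F$.

Finally, define the centered, phase-invariant functions

$$f_i(g_i)=\frac{m(m+1)}{m+a_2}\,w_i\,x_i^HAx_i+\beta\,\frac{w_i-\mu_i}{a_2}.\tag{14}$$

#### 2) Intermediate results

**Lemma IV.1.** *Let $\omega_i=\omega_i(s_i)\in[0,\kappa]$ and $\bar\omega=\operatorname{av}(\mathbb E\omega_i)$. Let $\epsilon\le1$ be defined as in Theorem IV.1.*

*(a) There is $C_1=C_1(\kappa)$ such that, with probability at least $1-2e^{-y}$,*

$$\|m\operatorname{av}(\omega_ix_ix_i^H)-\bar\omega I\|\le C_1\epsilon .$$

*(b) Let $0<\eta\le0.01$, $\bar\omega\le1.1$ and $\epsilon\le c(\eta,\kappa)$. With probability at least $1-Ce^{-y}$, simultaneously for all $|b_i|\le\omega_i$ and all $E\in\mathbb H_0$,*

$$\|\mathcal H_b(E)\|\le\theta\|E\|,\qquad\|\mathcal H_b(E)\|_F\le\theta\|E\|_F,\qquad\theta=1.2\Big(\frac1{m+1}+\eta\Big)^{1/2}<\frac34 .$$

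**Lemma IV.2.** *The functions (14) have chaos components*

$$f_i^{[k]}(g)=c_{ik}\,\ell^{(m+2)}_{k-1}(|g|^2)\,g^HAg+\beta d_{ik}\,\ell^{(m)}_k(|g|^2),$$

*and $\langle f_i^{[k]},f_j^{[k]}\rangle_{L^2}=\|A\|_F^2c_{ik}c_{jk}+\beta^2d_{ik}d_{jk}$. Moreover,*

$$\max_i\|f_i\|_{L^2}=O(1),\qquad\lim_{k_*\to\infty}\limsup_N\max_i\sum_{k>k_*}\|f_i^{[k]}\|_{L^2}^2=0.\tag{15}$$

**Lemma IV.3.** *Let centered, phase-invariant functions $f_i$ satisfy (15). Put $Y_k=\rho^{-1}\operatorname{av}(f_i^{[k]}(g_i))$ and $Y=\sum_{k\ge2}Y_k$. Under (C2), $(Y_1,Y)\approx(Y_1,\sqrt{\operatorname{Var}Y}\,Z)$, where $Z$ is an independent standard normal variable.*

**Lemma IV.4.** *For stationary cores,*

$$\|R\|\asymp\|R_\mu\|\asymp N\max_kp_k,\qquad\|R\|_F^2\asymp\|R_\mu\|_F^2\asymp N^2\sum_kp_k^2,\qquad\operatorname{row}(R)\le C\rho\|R\|_F .$$

Since (C1) implies $\rho\to0$, Corollary IV.1 follows from Lemma IV.4 and the two theorems.

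#### 3) End of proof of Theorem IV.1

*Existence.* Put $C_0=20(C_1+1)$, $\delta=C_0\epsilon$ and $k_0=\lceil C_1+2C_0\rceil+1$. We take $\epsilon$ small enough that $\delta\le1/50$ and $k_0\epsilon\le0.1$.

Consider first a Maronna weight. For $|k|\le k_0$, define $t_k$ by $\mu(t_k)=1+k\epsilon$. If $1+k\epsilon\ge K/m$, set instead $t_k=\infty$, with $w_i(\infty)=K/m$. Apply Lemma IV.1(a) to each family $w_i(t_k)$, and Lemma IV.1(b) to $w_i(t_{k_0})$ with $\eta=0.01$. We work on the intersection of these events.

The matrix $S(t)$ is nondecreasing in $t$. Therefore, for all $t\in\mathcal J=[t_{-k_0},t_{k_0}]$,

$$\|S(t)-\mu(t)I\|\le(C_1+1)\epsilon,\qquad\|F(t)\|\le\delta/10 .$$

For $\|E\|\le\delta$, equation (11) has a unique root $t(E)$. It is continuous in $E$, and monotonicity gives

$$|t(E)-\tilde t|\le-\log(1-\|E\|).\tag{16}$$

By (2), $|\operatorname{av}(w_i(t(E)))-1|\le2\delta$. On the other hand, $\operatorname{av}(w_i(t))=\operatorname{tr}S(t)/m$ is below $1-2\delta$ at $t_{-k_0}$, and above $1+2\delta$ at $t_{k_0}$ when that point is finite. Thus $t(E)\in\mathcal J$. For Tyler's weight, take $\mathcal J=\{0\}$ and $t(E)=0$, and apply the lemma to $\omega_i=1$.

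In both cases, the norm of (13) at $t=t(E)$ is at most

$$\frac\delta{10}+\frac{3\delta}{4(1-\delta)}+2\delta^2\le\delta .$$

So the right side of (12) is a continuous map of the ball $\{E\in\mathbb H_0:\|E\|\le\delta\}$ into itself. Brouwer's theorem gives a solution in this ball, and the stated bounds follow from (16).

*Uniqueness.* Let $\Phi$ be a primitive of $h\mapsto\psi(e^h)$. It is convex and strictly increasing. Solutions of (1) are the critical points of

$$W\mapsto\operatorname{av}\big(\Phi(\log z_i^HW^{-1}z_i)\big)+\log\det W .$$

Join two solutions by $W_\tau=W_0^{1/2}(W_0^{-1/2}W_1W_0^{-1/2})^\tau W_0^{1/2}$. Along this path, $\log\det W_\tau$ is affine. Each $\log z_i^HW_\tau^{-1}z_i$ is convex, and strictly convex unless $x_i$ is an eigenvector of $W_1W_0^{-1}$. A strictly convex function cannot have two critical points, so every $x_i$ is such an eigenvector.

Put $B=[W_1W_0^{-1}]_0$ and $B_h=(B+B^H)/2$. The eigenvalues of $B$ are real, so $Bx_i=(x_i^HB_hx_i)x_i$. Hence $[BS(0)]_0=\mathcal H_w(B_h)$. Since $\|S(0)-I\|\le C_1\epsilon$, we obtain

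$$(1-2C_1\epsilon)\|B\|\le\tfrac34\|B\|.$$

Thus $B=0$ and the two solutions are proportional. Equation (11), or Tyler's normalization, makes them equal. This proves (i). Taking $y=\sqrt{N/\|R\|}$ proves the first assertion of (ii).

*The converse.* Suppose that $\|\widehat W-I\|\to0$ in probability. Then $t$ and $\|E\|$ tend to zero in probability, and so does $\tilde t$ by (16). By (2), $\max_i|\hat w_i/w_i-1|\to0$. Equation (10) therefore gives $\|S(0)-I\|\to0$ in probability.

Let $b$ be a unit leading eigenvector of $R_\mu$, and put

$$\xi=\|R_\mu\|^{-1/2}\sum_j\sqrt{\mu_j}\,\bar b_jg_j,\qquad v=\xi/|\xi| .$$

The vector $\xi$ is standard circular Gaussian. Let $\pi_i$ be the squared modulus of its correlation with $g_i$. Then $\sum_i\mu_i\pi_i=\|R_\mu\|$ and $\sum_i\pi_i\le\|R\|$.

Given $g_i$, the variable $|x_i^Hv|^2$ is noncentral Beta. Its law is $\mathrm{Beta}(1+\Pi,m-1)$, where $\Pi$ is Poisson with mean $\lambda_i=\pi_is_i/(1-\pi_i)$. The identity $\mathbb E[\Pi h(\Pi)]=\lambda_i\mathbb Eh(\Pi+1)$ and Jensen's inequality give

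$$\mathbb E\big[m|x_i^Hv|^2-1\mid g_i\big]=(m-1)\,\mathbb E\frac{\Pi}{m+\Pi}\ge\frac{(m-1)\lambda_i}{m+1+\lambda_i}\ge\frac{(m-1)\pi_is_i}{m+1+s_i}.$$

The final bound also holds when $\pi_i=1$. Both $w_i$ and $s_i/(m+1+s_i)$ are nondecreasing in $s_i$, and the latter has mean at least $m/(2m+2)\ge1/3$. By Chebyshev's association inequality and (C3),

$$\mathbb E[v^HS(0)v-1]\ge\frac{m\|R_\mu\|}{6N}\ge c\,\frac{m\|R\|}N .$$

The conditional second moment of $m|x_i^Hv|^2$ is at most $\min\{\mathbb E(2+\Pi)^2,m^2\}$. Using the first bound when $\pi_i\le1/2$ and the second otherwise, its $L^2$ norm is at most $C(1+m\pi_i)$. Therefore

$$\|v^HS(0)v-1\|_{L^2}\le C(1+m\|R\|/N).$$

Suppose that $m\|R\|/N$ stays away from zero along a subsequence. There, $(v^HS(0)v-1)/(m\|R\|/N)$ is bounded in $L^2$, tends to zero in probability, and has mean at least $c$. This is impossible, so (C1) holds. ∎

#### 4) End of proof of Theorem IV.2

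Let $(t,E)$ be the solution constructed above, with $y=\sqrt{N/\|R\|}$. By (C1) and (16), $\zeta=|t|+\|E\|=o_P(1)$. Since $w_iP_i$ is centered, (5) gives

$$\mathbb E\|F(0)\|_F^2\le\kappa^2m^2\rho^2.\tag{17}$$

We first prove the linearization

$$\|E-L\|_F=o_P(m\rho),\qquad L=\frac{m+1}{m+a_2}F(0).\tag{18}$$

*Regime (L).* For every fixed $h$, the bound (17) also holds for $m\operatorname{av}(w_i'(h)P_i)$. Integrating in $h$ gives

$$\mathbb E\sup_{|h|\le h_0}\|F(h)-F(0)\|_F\le2h_0\kappa m\rho .$$

Since $t=o_P(1)$, it follows that $\|F(t)-F(0)\|_F=o_P(m\rho)$. In Lemma IV.1(b), $\eta$ is arbitrary and $m\to\infty$, so $\|\mathcal H_b(E)\|_F=o_P(1)\|E\|_F$. Equations (12) and (13) now give $\|E\|_F=O_P(m\rho)$, and then $\|E-F(0)\|_F=o_P(m\rho)$. As $(m+1)/(m+a_2)\to1$, this is (18).

*Regime (F).* Put $\Psi(a)=\psi(e^a)/m$ and

$$D_\delta(a)=\sup_{0<|h|\le\delta}\Big|\frac{\Psi(a+h)-\Psi(a)}h-\Psi'(a)\Big| .$$

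Since $\Psi$ is Lipschitz, $D_\delta$ is bounded and decreases to zero almost everywhere as $\delta\downarrow0$. For Maronna's weights, $\sigma$ converges to the unique root of the limiting equation. By continuity of translations in $L^1$, the average law of $\log(\sigma Q_i)$ then converges in total variation to a law with a density. Hence

$$\lim_{\delta\downarrow0}\limsup_N\operatorname{av}\big(\mathbb ED_\delta(\log\sigma Q_i)\big)=0 .$$

For Tyler's weight, $D_\delta=0$. In both cases, Markov's inequality gives

$$\operatorname{av}\big|w_i(t+\log(1-e_i))-w_i-\dot w_i(t-e_i)\big|=o_P(1)\zeta .$$

Thus $\hat w_i=w_i+\dot w_it+(w_i-\dot w_i)e_i$, up to errors whose absolute values have average $o_P(1)\zeta$. Since $m$ is fixed and $\rho\to0$, (5) and (9) give

$$\operatorname{av}(\dot w_i)=a_2+o_P(1),\qquad\operatorname{av}(\dot w_iP_i)=o_P(1),\qquad\mathcal H_{w-\dot w}=\frac{1-a_2}{m+1}\mathrm{Id}+o_P(1).$$

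Equations (11) and (12) become

$$a_2t=-\operatorname{av}(w_i-\mu_i)+o_P(1)\zeta,\qquad\frac{m+a_2}{m+1}E=F(0)+o_P(1)\zeta .$$

Either $\liminf a_2>0$ or $t=0$, so $\zeta=O_P(\rho)$. This proves (18), and also

$$m^{-1}\operatorname{tr}\widehat W-1=\operatorname{av}(w_i-\mu_i)/a_2+o_P(\rho).\tag{19}$$

*From the Frobenius norm to linear statistics.* We have

$$\widehat V-I=\frac{[(I-E)^{-1}]_0}{m^{-1}\operatorname{tr}(I-E)^{-1}},$$

so $\|\widehat V-I-E\|_F\le C\|E\|\|E\|_F$. Hence $\Delta=\widehat V-I-L$ satisfies $\|\Delta\|_F=o_P(m\rho)$.

Applying one unitary matrix to all the cores preserves their joint law and conjugates $\Delta$. Averaging over the unitary group gives, for every $\eta>0$,

$$\mathbb E\big[(\operatorname{tr}A\Delta)^2\,\mathbf 1_{\|\Delta\|_F\le\eta m\rho}\big]\le\frac{\eta^2m^2\rho^2}{m^2-1}.$$

Thus $\operatorname{tr}(A\Delta)=o_P(\rho)$. The same argument applied to $E-L$ gives

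$$\operatorname{tr}(AE)=\operatorname{tr}(A\widehat V)+o_P(\rho).\tag{20}$$

Using (19) when $\beta\ne0$, we conclude that

$$T=\operatorname{av}(f_i(g_i))+o_P(\rho).\tag{21}$$

*Part (i).* By Lemma IV.2 and (4), $\rho Y_1=X$ and $\rho^2\operatorname{Var}Y=\vartheta^2$. The claim follows from (21) and Lemma IV.3. Tightness follows from (5).

*Part (ii).* Take $\beta=0$. By the association inequality,

$$c_{i1}=\mathbb E[w_is_i]/(m+a_2)\in[2\mu_i/3,\,\kappa].$$

Put $R_c=(\sqrt{c_{i1}c_{j1}}\,r_{ij})$. Both norms of $R_c$ are nondecreasing in the $c_{i1}$. For the operator norm, this is because $\|R_c\|=\|R^{1/2}\operatorname{diag}(c_{i1})R^{1/2}\|$. By (C3), $\|R_c\|\asymp\|R\|$ and $\|R_c\|_F\asymp\|R\|_F$. It follows that

$$c\rho^2\le\frac{\|R_c\|_F^2}{N^2}=\operatorname{Var}X\le\operatorname{Var}X+\vartheta^2=\frac{\sigma_1(R)}N\le C\rho^2 .$$

Let $\lambda_j$ and $\alpha_l$ be the eigenvalues of $R_c$ and $A$. With independent standard exponential variables $\mathcal E_{jl}$,

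$$X\overset d=N^{-1}\sum_{j,l}\lambda_j\alpha_l(\mathcal E_{jl}-1).$$

After normalization to variance one, $X+\vartheta Z$ has bounded moments of every order. Its fourth cumulant is of order $\sum_{j,l}(\lambda_j\alpha_l)^4/\|R\|_F^4$. Convergence of this quantity to zero is necessary for a standard normal limit, by uniform integrability, and sufficient, by Lyapunov's theorem. Since $\sum_{j,l}(\lambda_j\alpha_l)^2\asymp\|R\|_F^2$, it is equivalent to $\|R_c\|\|A\|=o(\|R\|_F)$.

*Part (iii).* We have $X=\operatorname{av}(g_i^HB_ig_i-\operatorname{tr}B_i)$ with Hermitian $B_i$ of bounded norm. So $X/\rho$ is a sum of independent centered exponentials, with bounded total variance and coefficients $O(\|R\|/\|R\|_F)=o(1)$. By (i), $T/\rho$ is asymptotically Gaussian.

For a fixed Hermitian $B$ with $\|B\|_F\le1$, take $A=[B]_0$ and $\beta=\operatorname{tr}B$. Then $\operatorname{tr}(B(\widehat W-I))=T+o_P(\rho)$, and

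$$N(\operatorname{Var}X+\vartheta^2)=\sigma_1(R)\operatorname{tr}B^2+\sigma_2(R)(\operatorname{tr}B)^2 .$$

This is the covariance structure (6) for $M=I$. The Cramér–Wold device and the identity $\widehat M=M^{1/2}\widehat WM^{1/2}$ complete the proof. ∎

### C. Homogeneous functions of degree zero

Let $\widehat S=\Lambda^{1/2}\operatorname{av}(g_ig_i^H)\Lambda^{1/2}$ be the SCM of the unobserved cores.

**Theorem IV.3.** *Assume (C1)–(C3) in regime (F). Let $H$ be real-valued, homogeneous of degree zero, and differentiable at $\Lambda$ with nonzero differential.*

*(i) The variable $\sqrt{N/\sigma_1(R)}\,(H(\widehat M)-H(\Lambda))$ has the same limit as $\sqrt N(H(W_N)-H(\Lambda))$ if and only if $\|R\|=o(\|R\|_F)$.*

*(ii) Suppose that all $c_{i1}$ equal $\gamma$ and that $\sum_{i,j}|r_{ij}|^4=o(\|R\|_F^2)$. Then*

$$H(\widehat M)-H(\Lambda)=\gamma\big(H(\widehat S)-H(\Lambda)\big)+o_P(\rho).$$

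*One has $\gamma=1$ for Tyler's weight with any radial laws, and for every weight with Gaussian data.*

*Proof.* Define the Hermitian matrix $A_H$ by $dH_\Lambda(\Lambda^{1/2}B\Lambda^{1/2})=\operatorname{tr}(A_HB)$. It is nonzero, and traceless by homogeneity. Since $\widehat V-I=O_P(\rho)$,

$$H(\widehat M)-H(\Lambda)=\operatorname{tr}(A_H\widehat V)+o_P(\rho).$$

The Wishart limit is $\mathcal N(0,\|A_H\|_F^2)$, so (i) follows from Theorem IV.2(ii).

In (ii), $\vartheta^2\le CN^{-2}\sum_{i,j}|r_{ij}|^4=o(\rho^2)$. Hence $\operatorname{tr}(A_H\widehat V)=\gamma\operatorname{av}(g_i^HA_Hg_i)+o_P(\rho)$, and this average is the linear term of $H(\widehat S)-H(\Lambda)$. For Tyler's weight, $c_{i1}=1$ by definition. For $Q_i=s_i$, integration by parts against $\Gamma(m)$ gives $\mathbb E[w_i(s_i-m)]=a_2$, so again $c_{i1}=1$. ∎

## V. Examples

### A. The cost of robustness for Tyler's estimator

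For Tyler's weight, $c_{ik}$ is the mean of $\ell_{k-1}^{(m+2)}$ under $\Gamma(m+1)$. The Laguerre identity $L_j^{m+1}=\sum_{l\le j}L_l^m$ gives $c_{ik}^2=\binom{m+k}{k-1}^{-1}$. Hence

$$\sigma_1(R)=\frac1N\sum_{i,j}\phi_m(|r_{ij}|^2),\qquad\phi_m(x)=\sum_{k\ge1}\frac{x^k}{\binom{m+k}{k-1}}=x\,{}_2F_1(1,1;m+2;x).$$

Since $\phi_m(1)=1+1/m$, we have $x\le\phi_m(x)\le x+x^2/m$ on $[0,1]$. The corresponding variance factor for $\widehat S$ is $\|R\|_F^2/N$. The ratio of the two factors is therefore at most

$$1+\frac1m\cdot\frac{\sum_{i,j}|r_{ij}|^4}{\sum_{i,j}|r_{ij}|^2}.$$

Thus correlation never raises the classical loss $1+1/m$, and the loss vanishes under the condition of Theorem IV.3(ii). Beran [24] found the analogous effect for M-estimators of location under long memory.

### B. The ANMF statistic

For a steering vector $p$ and a given observation $z_0$, the adaptive normalized matched filter statistic is

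$$H(\widehat M)=\frac{|p^H\widehat M^{-1}z_0|^2}{(p^H\widehat M^{-1}p)(z_0^H\widehat M^{-1}z_0)} .$$

Suppose that $h=H(\Lambda)\in(0,1)$ is fixed, and assume (C1)–(C3) in either regime. The statistic depends smoothly on the compression of $E$ to a fixed two-dimensional subspace. By (20), this compression is $O_P(\rho)$. The linear term is $\operatorname{tr}(AE)$, where $A$ has nonzero eigenvalues $\pm\sqrt h(1-h)$. So, even when $m\to\infty$,

$$\sqrt{N/\sigma_1(R)}\,\big(H(\widehat M)-h\big)\xrightarrow d\mathcal N\big(0,2h(1-h)^2\big)\quad\Longleftrightarrow\quad\|R\|=o(\|R\|_F).$$

For example, take Tyler's estimator and $r_{ij}=(1+|i-j|)^{-\alpha}$ with $0<\alpha<1$. Then $\|R\|\asymp N^{1-\alpha}$, so the estimator is consistent exactly when $m=o(N^\alpha)$. In that range we obtain the following behavior.

| Exponent | Order of the ANMF error | Asymptotically normal |
|---|---|---|
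| $1/2<\alpha<1$ | $N^{-1/2}$ | yes |
| $\alpha=1/2$ | $(\log N/N)^{1/2}$ | yes |
| $0<\alpha<1/2$ | $N^{-\alpha}$ | no |

### C. The role of condition (C2)

For nonstationary cores, (C2) cannot be dropped. Fix $m$ and $A\ne0$, and use Tyler's weight. Let the first $\lfloor N^{3/4}\rfloor$ cores be equal and the others independent. Then (C1) holds, and so does (21), whose proof did not use (C2). It gives

$$\rho^{-1}\operatorname{tr}(A\widehat V)\xrightarrow d(m+1)\,x_1^HAx_1 .$$

This limit is bounded and nonconstant, so it is not of the form in Theorem IV.2(i).

## VI. Conclusion

For stationary Gaussian cores, $m\|R\|=o(N)$ is the exact condition for consistency of a complex M-estimator, once its scalar scale equation is consistent. Up to this threshold, the fluctuations are those of a weighted SCM plus an explicit independent Gaussian term. The Wishart rule of [1] remains valid, with $N/\sigma_1(R)$ degrees of freedom, exactly when $\|R\|=o(\|R\|_F)$. We have assumed a separable space-time covariance for the cores. We have not treated the regime $m\|R\|\asymp N$, or the estimation of $\sigma_1(R)$ from data.

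## Appendix

### A. Proof of Lemma IV.1

We use standard bounds for nets and for concentration on the sphere [25]. Note that $n=(m+y)/\epsilon^2$ in (3).

(a) For a unit vector $v$, the variable $\omega_im|x_i^Hv|^2$ has mean $\mathbb E\omega_i$ and bounded subexponential norm. Apply (3) with $h=C\epsilon$, and take a union bound over a $1/4$-net of the sphere with at most $9^{2m}$ points.

(b) Put $\alpha=((m+1)^{-1}+\eta)^{1/2}$. For $Y\ge0$, define

$$\chi(Y)=\max_{0\le e\le1}\Big(eY-\frac{e^2}{2\alpha}\Big).$$

This function is 1-Lipschitz, and $0\le\chi(Y)\le\min(Y,\alpha Y^2/2)$. Let $Y_i(v)=\big|m|x_i^Hv|^2-1\big|$. For $\|E\|\le1$ and $|b_i|\le\omega_i$,

$$\|\mathcal H_b(E)\|\le\sup_{|v|=1}\operatorname{av}\big(\omega_i|e_i|Y_i(v)\big)\le\frac{\operatorname{av}(\omega_ie_i^2)}{2\alpha}+\sup_{|v|=1}\operatorname{av}\big(\omega_i\chi(Y_i(v))\big).\tag{22}$$

This separates the supremum over $E$, of dimension $m^2-1$, from the supremum over $v$.

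For fixed $E$, (9) shows that $\operatorname{av}(\omega_ie_i^2)$ has mean at most $1.1/(m+1)$. The function $x\mapsto x^HEx$ is centered and 2-Lipschitz on the sphere, so $\omega_ie_i^2$ has subexponential norm at most $C/m$. By (3), a deviation of $\eta/2$ has probability at most $2e^{-cnm\eta^2}$, and $nm\ge(m^2+y)/\epsilon^2$.

The map $E\mapsto\operatorname{av}(\omega_ie_i^2)$ is $2\kappa$-Lipschitz on the unit ball. That ball has an $\eta/(4\kappa)$-net with at most $(12\kappa/\eta)^{m^2}$ points. For small $\epsilon$, with probability at least $1-2e^{-y}$,

$$\sup_{\|E\|\le1}\operatorname{av}(\omega_ie_i^2)\le\frac{1.1}{m+1}+\eta\le1.1\alpha^2 .$$

For fixed $v$, we have $\mathbb EY_i(v)^2=(m-1)/(m+1)\le1$. So the last average in (22) has mean at most $0.55\alpha$. By (3), a deviation of $\eta/2$ has probability at most $2e^{-cn\eta^2}$. On the event in (a), the Cauchy–Schwarz inequality shows that this average is 4-Lipschitz in $v$. An $\eta/8$-net has at most $(24/\eta)^{2m}$ points. For small $\epsilon$, the supremum is therefore at most $0.55\alpha+\eta$, with probability at least $1-4e^{-y}$.

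Since $\eta\le0.1\alpha$, the right side of (22) is at most $1.2\alpha=\theta$.

Finally, $\mathcal H_b$ is self-adjoint on $\mathbb H_0$ for the Frobenius inner product, because $e_i=\operatorname{tr}(P_iE)$. The bound just proved shows that its eigenvalues have modulus at most $\theta$. This gives the Frobenius bound. ∎

### B. Proof of Lemma IV.2

Write $g=\sqrt s\,x$. By (9),

$$\mathbb E\big[h_1(s)h_2(s)(g^HAg)^2\big]=\|A\|_F^2\,\mathbb E_{\Gamma(m+2)}[h_1h_2].$$

The first term of (14) is $h(s)\,g^HAg$, with $h(s)=m(m+1)w_i/((m+a_2)s)$. Expanding $h$ in $L^2(\Gamma(m+2))$ gives the coefficients $c_{ik}$. Expanding the second term in $L^2(\Gamma(m))$ gives $\beta d_{ik}$. The two families are orthogonal, because $\mathbb Ex^HAx=0$. This gives the inner products and the bound on $\|f_i\|_{L^2}$.

To identify the chaoses, let $P$ be a homogeneous polynomial of degree $j<2k$ on $\mathbb R^{2m}$. Then

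$$\mathbb E\big[P(g)\,\ell^{(m+2)}_{k-1}(s)\,g^HAg\big]=\mathbb E\big[P(x)\,x^HAx\big]\;\mathbb E\big[s^{j/2+1}\ell^{(m+2)}_{k-1}(s)\big].$$

The first factor vanishes if $j$ is odd or zero. Otherwise the second factor is proportional to $\mathbb E_{\Gamma(m+2)}[s^{j/2-1}\ell^{(m+2)}_{k-1}]=0$. So the polynomial $\ell^{(m+2)}_{k-1}(s)g^HAg$, of degree $2k$, lies in the chaos of order $2k$. The same argument applies to $\ell_k^{(m)}(s)$.

For the tail bound, let $g,g'$ have correlation $r=1-1/k_*$. By (4),

$$\sum_{k>k_*}\|f_i^{[k]}\|_{L^2}^2\le2\sum_k(1-r^{2k})\|f_i^{[k]}\|_{L^2}^2=\mathbb E\big(f_i(g)-f_i(g')\big)^2 .$$

We show that the right side tends to zero as $r\to1$, uniformly in $N$ and $i$. In the rest of this proof, primes denote evaluation at $g'$.

The variable $w=w_i$ is a monotone function of $s$ with values in $[0,\kappa]$. The density of $s$ is at most $C/\sqrt m$, and $\mathbb E(s-s')^2=2m(1-r^2)$. Writing $w=\int_0^\kappa\mathbf 1_{w>b}\,db$, we get for every $h>0$

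$$\mathbb E|w-w'|^4\le\kappa^4\sup_a\mathbb P(a\text{ lies between }s\text{ and }s')\le\kappa^4\Big(Ch+\frac{2(1-r^2)}{h^2}\Big).$$

Next put $G=m\,x^HAx$. Independence of $s$ and $x$ gives $\|G\|_{L^4}\le\|g^HAg\|_{L^4}\le C$. Also $|\nabla G|\le2m|Ax|/\sqrt s$, so $\mathbb E|\nabla G|^2\le4m/(m-1)\le8$. Therefore

$$\mathbb E(G-G')^2\le2(1-r)\sum_k2k\|G^{[k]}\|_{L^2}^2=(1-r)\,\mathbb E|\nabla G|^2\le8(1-r).$$

Finally,

$$\|wG-w'G'\|_{L^2}\le\|w-w'\|_{L^4}\|G\|_{L^4}+\kappa\|G-G'\|_{L^2}.$$

Taking $h=(1-r)^{1/3}$ proves (15). ∎

### C. Proof of Lemma IV.3

By (5) and (15), we may truncate and take $Y=\sum_{k=2}^{k_*}Y_k$ with $k_*$ fixed.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$, and write $\sqrt2\,g_i=J_i^T\xi$ with $\xi$ a real standard Gaussian vector. Each $J_i$ is an isometry, and $J_i^TJ_j$ is multiplication by $r_{ij}$. Then $Y_k$ is the multiple Wiener integral of the symmetric tensor

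$$h_k=\|R\|_F^{-1}\sum_iJ_i^{\otimes2k}a_{ik},$$

where $a_{ik}$ is the kernel of $f_i^{[k]}$. The Euclidean norms of $a_{ik}$ and $h_k$ are bounded, by (15) and (5).

Let $U_b=[J_1^{\otimes b}\ \cdots\ J_N^{\otimes b}]$. Then $\|U_1\|^2=\|R\|$. The blocks of $U_b^TU_b$ have norms $|r_{ij}|^b$, so for $b\ge2$

$$\|U_b\|^2\le\operatorname{row}(R)=\max_i(R^2)_{ii}\le\|R\| .$$

Let $k\ge2$ and $a+b=2k$ with $a,b\ge1$. Viewed as a matrix with $a$ row indices and $b$ column indices, $h_k$ equals $\|R\|_F^{-1}U_a\operatorname{diag}_i(a_{ik})U_b^T$. One of $a,b$ is at least $2$. So the operator norm of this matrix is at most

$$C\,\frac{\sqrt{\|R\|\operatorname{row}(R)}}{\|R\|_F}\le C\sqrt{\frac{\operatorname{row}(R)}{\|R\|_F}}\longrightarrow0 .$$

A contraction of $h_k$ with $h_l$ over one or more indices is a product of two matrices obtained in this way. Let $k\ge2$ and $l\ge1$. We bound the factor of higher order in operator norm and the other in Frobenius norm. Every contraction then tends to zero, except the full contraction when $k=l$. The product formula for multiple integrals [22, Chapter 2] therefore gives

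$$\frac1{2k}\langle\nabla Y_k,\nabla Y_l\rangle-\delta_{kl}\,\mathbb EY_k^2\longrightarrow0\quad\text{in }L^2\qquad(k\ge2,\ l\ge1),$$

where gradients are taken in $\xi$.

Fix $a\in\mathbb R$ and put $\varphi(b)=\mathbb Ee^{\mathrm i(aY_1+bY)}$. Gaussian integration by parts gives $\mathbb E[Y_kG]=(2k)^{-1}\mathbb E\langle\nabla Y_k,\nabla G\rangle$. Applying it to $G=e^{\mathrm i(aY_1+bY)}$, we obtain

$$\varphi'(b)=-b\operatorname{Var}(Y)\,\varphi(b)+o(1),$$

uniformly for bounded $b$. Hence $\varphi(b)=\varphi(0)e^{-b^2\operatorname{Var}(Y)/2}+o(1)$. Both sequences in the lemma are tight, so Lévy's continuity theorem, applied along subsequences, completes the proof. ∎

### D. Proof of Lemma IV.4

Since $\mu_i\le\kappa$, it suffices to prove the lower bounds for $R_\mu$ and the upper bounds for $R$.

Put $D(\theta)=\sum_j\mu_je^{\mathrm ij\theta}$. If $\theta,\theta'$ lie in the same arc, the phases $j(\theta-\theta')$ lie in an interval of length $\pi/2$. Since $\sum_j\mu_j=N$, we get $|D(\theta-\theta')|^2\ge N^2/2$. Consequently

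$$\|R_\mu\|\ge\sup_{\theta'}\frac1N\int|D(\theta-\theta')|^2d\nu(\theta)\ge\frac N2\max_kp_k,$$

$$\|R_\mu\|_F^2=\iint|D(\theta-\theta')|^2\,d\nu\,d\nu\ge\frac{N^2}2\sum_kp_k^2 .$$

For the upper bound on $\|R\|$, we use the usual large sieve argument. Let $P(\theta)=\sum_{j=1}^Na_je^{\mathrm ij\theta}$ with $|a|=1$. On each arc $I_k$,

$$\sup_{I_k}|P|^2\le|I_k|^{-1}\int_{I_k}|P|^2+2\int_{I_k}|PP'| .$$

Summing over $k$ and using Parseval's identity gives $\int|P|^2d\nu\le CN\max_kp_k$. Hence $\|R\|\le CN\max_kp_k$.

Finally, let $r(h)=\int e^{\mathrm ih\theta}d\nu$, and let $\operatorname{dist}$ be the cyclic distance between arc indices. The standard bound on the Dirichlet kernel gives

$$\begin{aligned}\|R\|_F^2\le N\operatorname{row}(R)&\le\sum_{|h|<2N}(2N-|h|)\,|r(h)|^2=\iint\Big|\sum_{j=1}^{2N}e^{\mathrm ij(\theta-\theta')}\Big|^2d\nu\,d\nu\\&\le CN^2\sum_{k,l}\frac{p_kp_l}{(1+\operatorname{dist}(k,l))^2}\le CN^2\sum_kp_k^2 .\end{aligned}$$

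Together with the lower bound, this also gives $\operatorname{row}(R)\le C\|R\|_F^2/N=C\rho\|R\|_F$. ∎
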